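# How Many Coin Flips Does a Convex Body Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A majority vote over random linear classifiers recognizes the Euclidean ball with $O(\delta^{-2})$ votes at every point at distance at least $\delta$ from its surface. We determine the corresponding exponent for arbitrary convex bodies in $\mathbb R^d$. For every fixed $d\ge4$, the worst-case number of votes is
$$\delta^{-(d-2+2/d)+o(1)}.$$
This improves polynomially on both the $\delta^{-(d-1)}$ upper bound from polytope approximation and the $\delta^{-d/2+o(1)}$ lower bound from discrepancy theory. One neuron attains the exponent. No coin-flipping network with $o(\log(1/\delta))$ neurons on its data path improves it, however its weights are generated. In $\mathbb R^3$, by contrast, every convex body is as easy as the ball, and a single distribution serves all margins at once.

## 1. Introduction

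A randomized algorithm can be very small if its answer only has to be right slightly more often than it is wrong. The cost reappears in amplification, where an advantage of $\gamma$ over guessing takes about $\gamma^{-2}$ repetitions to detect. To judge what randomness buys, one has to know the best possible advantage.

Sieradzki et al. (2022) brought amplification to neural networks under the name *Coin-Flipping Neural Networks* (CFNNs). Their main example is the ball, which they classify with one random linear classifier in two ways: using Gaussian weights, and using tangents to a smaller ball. In both constructions the advantage grows linearly with the distance from the surface.

Both constructions use rotational symmetry. We ask what remains when symmetry is dropped and only convexity is kept: *with what advantage can one random neuron classify an arbitrary convex body?* Table 1 gives the answer.

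| Dimension | Lower bound, earlier methods | Upper bound, earlier methods | True exponent |
|---|---|---|---|
| $2$ | $1$ | $1$ | $1$ |
| $3$ | $2$ | $2$ | $2$ |
| $4$ | $2$ | $3$ | $\mathbf{5/2}$ |
| $5$ | $5/2$ | $4$ | $\mathbf{17/5}$ |
| $d\ge4$ | $d/2$ | $d-1$ | $\mathbf{d-2+2/d}$ |

*Table 1. The exponent $a$ for which the hardest convex body needs $\delta^{-a+o(1)}$ votes at margin $\delta$.*

### 1.1 Related Work

We know of no earlier study of this question for general convex bodies. The earlier bounds in Table 1 are direct consequences of the following work.

**Majority Votes for the Ball.** Cheang and Barron (2000) showed that thresholded sums of halfspaces approximate a high-dimensional ball far more efficiently than polytopes do. Artstein-Avidan, Friedland and Milman (2006) reduced the number of halfspaces to be linear in the dimension. These arguments also rely on symmetry.

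**Polytope Approximation.** A convex subset of the unit ball is within distance $\delta$ of a circumscribed polytope with $O(\delta^{-(d-1)/2})$ facets (Dudley, 1974). Testing a random facet gives advantage $\Omega(\delta^{(d-1)/2})$; see Appendix D. Modern versions use Macbeath regions (Arya et al., 2017), and our ellipsoids in Section 3 are a smooth analogue of these.

**Discrepancy.** Alon et al. (2023) relate the advantage of voting classifiers to discrepancy, and find the sharp exponent for arbitrary labelings of well-spread point sets in $\mathbb R^d$. For convex bodies, one can take $N\asymp\delta^{-(d-1)/2}$ separated points on a sphere. Every labeling of them is realized by a convex set with margin $\Omega(\delta)$. Some labeling has halfspace discrepancy $O(N^{1/2-1/(2d-2)}\sqrt{\log N})$ (Matoušek et al., 1993). This limits the advantage to $\delta^{d/4-o(1)}$.

**Variation Spaces.** Mean votes of linear classifiers are the functions of bounded variation with respect to halfspaces (Barron, 1992; Bach, 2017). Norms of this kind can be estimated by Radon inversion (Ongie et al., 2020). Mao, Siegel and Xu (2024) show that the Sobolev norm of order $(d+1)/2$ dominates the variation. Applied to a mollified convex function, their embedding only recovers the polytope exponent.

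### 1.2 Our Contribution

Throughout the paper,
$$\kappa=\frac d2-1+\frac1d .$$

We show that for $d\ge4$ every convex body can be classified with advantage $\Omega(\delta^\kappa)$. In $\mathbb R^3$, every convex body is classified in probability off its boundary, with advantage linear in the distance (Section 3).

We construct polytopes on which no distribution of linear classifiers has advantage above $\delta^{\kappa-o(1)}$ (Section 4). The two results also give the sharp exponent for approximating convex Lipschitz functions by two-layer threshold networks of bounded variation (Corollary 4.5).

Finally, we extend the lower bound on the number of votes to all CFNNs of small data complexity (Section 4.1).

## 2. Coin-Flipping Neurons

The dimension $d\ge2$ is fixed and $0<\delta\le1/2$. Positive constants $c,C$ depend only on $d$ and on fixed cutoff functions, unless stated otherwise. The closed unit balls of $\mathbb R^d$ and $\mathbb R^{d-1}$ are $B$ and $B'$.

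A *linear classifier* is a function $h(x)=\pm\operatorname{sgn}(w\cdot x-b)$, where $\operatorname{sgn}(0)=-1$ and $w=0$ is allowed. For a convex body $K$, let $f_K$ equal $-1$ on $K$ and $1$ elsewhere, and let $\rho_K(x)=\operatorname{dist}(x,\partial K)$.

### 2.1 Amplification

**Definition 2.1 (Advantage).** The *mean vote* of a random classifier $h$ is $g(x)=\mathbb E\,h(x)$. Its *advantage on $K$ at margin $\delta$* is
$$\inf\{f_K(x)g(x):\rho_K(x)\ge\delta\}.$$
Let $\gamma(K,\delta)$ be the supremum of the advantage over all distributions of linear classifiers. Let $\gamma_d(\delta)$ be the infimum of $\gamma(K,\delta)$ over convex bodies $K\subseteq B$.

One vote is correct at $x$ with probability $(1+f_K(x)g(x))/2$. Hence, with advantage $\gamma>0$, it takes $\Theta(\gamma^{-2})$ independent votes for the majority to be correct with probability $2/3$ at every point of margin $\delta$.

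### 2.2 Variation

Let $\|g\|_V$ be the infimum of the total variations of signed measures $\mu$ on linear classifiers such that $g(x)=\int h(x)\,d\mu(h)$ for **all** $x\in\mathbb R^d$. This norm is countably subadditive, and it is invariant under invertible affine changes of $x$. In particular, $\|g*u\|_V\le\|g\|_V\|u\|_{L^1}$.

If $\|g\|_V<M$, then $g/M$ is a mean vote. Indeed, we can absorb the signs of $\mu$ into the classifiers and spend the unused probability on a fair coin.

The next lemma is a version of the Mao–Siegel–Xu embedding. We need the representation on the whole space in order to use affine invariance, so Appendix A gives a proof.

**Lemma 2.2.** *Let $g$ be smooth and supported in $RB$, with support of volume at most $v$. Suppose $0<A\le1$ and $|D^jg|\le A^{-j}$ for $0\le j\le d+1$. Then*
$$\|g\|_V\le C_R\,A^{-(d+1)/2}\sqrt v .$$

## 3. Classification of a Convex Body

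**Theorem 3.1.** *Let $K\subseteq B$ be a convex body.*

*(a) If $d\ge4$, then $\gamma(K,\delta)\ge c\,\delta^\kappa$.*

*(b) If $d=3$, some distribution of linear classifiers has a mean vote $g$ with $f_K(x)g(x)\ge c\min\{1,\rho_K(x)\}$ for all $x$.*

Informally, we write the boundary as the graph of a convex function and expand that function in bumps supported on ellipsoids. By affine invariance, the variation of a bump does not depend on the shape of its ellipsoid. Convexity makes thin ellipsoids rare, so we pay for those one at a time. The thick ones are numerous, and Lemma 2.2 handles them together.

Fix smooth compactly supported functions $\chi$ on $\mathbb R^{d-1}$ and $\psi$ on $\mathbb R$, with $\operatorname{supp}\chi\subseteq B'$. Write $(H\otimes\psi)(z,t)=H(z)\psi(t)$.

**Theorem 3.2.** *Let $d\ge3$, and let $F:B'\to[-1,1]$ be convex and $1$-Lipschitz. There are smooth functions $F_\epsilon$, for $0<\epsilon\le1$, such that $|F-F_\epsilon|\le C\epsilon$ on $B'$, $\|\chi F_1\otimes\psi\|_V\le C$, and*
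$$\|\chi(F_\epsilon-F_{2\epsilon})\otimes\psi\|_V\le C\epsilon^{1-\kappa}\qquad(0<\epsilon\le1/2).$$

The proof borrows three tools: the bound on mean energy from Kalai and Vempala (2006), the self-concordance of log-Laplace transforms (Nesterov and Nemirovskii, 1994; Bubeck and Eldan, 2015), and partitions of unity for slowly varying metrics (Hörmander, 1983).

*Proof.* **Smoothing.** Put
$$F^*(u)=\max_{z\in B'}\,(u\cdot z-F(z)),\qquad Y_z(u)=u\cdot z-F^*(u).$$
Subgradients of $F$ at interior points lie in $B'$, so $F(z)=\max_{u\in B'}Y_z(u)$ on $B'$. Extend $F$ to $\mathbb R^{d-1}$ by this formula. Define
$$\Lambda(z,\beta)=\log\int_{B'}e^{\beta Y_z(u)}\,du,\qquad F_\epsilon(z)=\partial_\beta\Lambda(z,1/\epsilon).$$
Thus $F_\epsilon(z)=\mathbb E\,Y_z(U)$, where $U$ has the log-concave density proportional to $e^{Y_z/\epsilon}$ on $B'$.

The function $X(u)=(F(z)-Y_z(u))/\epsilon$ is convex and nonnegative on $B'$, and it vanishes at some $u_0\in B'$. So $X((u+u_0)/2)\le X(u)/2$, and a change of variables gives $\int_{B'} e^{-X/2}\le2^{d-1}\int_{B'} e^{-X}$. That is, $\mathbb E\,e^{X(U)/2}\le2^{d-1}$. Hence, for every $z$,
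$$|F(z)-F_\epsilon(z)|\le C\epsilon,\qquad \operatorname{Var}Y_z(U)\le C\epsilon^2. \tag{1}$$

For a direction $v$, let $Z=v\cdot U/\epsilon$. Derivatives of a log-Laplace transform are cumulants. At $\beta=1/\epsilon$ we get
$$\partial_v^j\Lambda=\operatorname{cum}_j(Z),\qquad \partial_v^jF_\epsilon=j\epsilon\operatorname{cum}_j(Z)+\operatorname{cum}(\underbrace{Z,\dots,Z}_{j},Y_z(U)).$$
For $\epsilon=1$ and $z\in B'$ all these random variables are bounded, so Lemma 2.2 gives $\|\chi F_1\otimes\psi\|_V\le C$.

A linear functional $Z$ of a log-concave vector satisfies $\mathbb E|Z-\mathbb EZ|^j\le C_j(\operatorname{Var}Z)^{j/2}$ (Borell, 1974). Expand the cumulants in centered moments, and apply this inequality, Cauchy–Schwarz and (1). For $j\ge2$ we obtain
$$|\partial_v^j\Lambda|\le C_j(\partial_v^2\Lambda)^{j/2},\qquad |\partial_v^jF_\epsilon|\le C_j\,\epsilon\,(\partial_v^2\Lambda)^{j/2}. \tag{2}$$

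**The metric.** Let
$$\Psi(z)=\tfrac12|z|^2+\Lambda\big(z,\tfrac1\epsilon\big)+\Lambda\big(z,\tfrac1{2\epsilon}\big),\qquad G_z=D^2\Psi(z)\succeq I.$$
Write $|v|_z^2=v^TG_zv$ and $\mathcal E(z,s)=\{z':|z'-z|_z\le s\}$. The map $\nabla\Psi$ is injective, and its norm is at most $C/\epsilon$ on $2B'$. The divergence theorem and the change of variables formula give
$$\int_{2B'}\operatorname{tr}G_z\,dz\le C\epsilon^{-1},\qquad\int_{2B'}\det G_z\,dz\le C\epsilon^{-(d-1)}. \tag{3}$$

By (2) and polarization, $|D^3\Psi(z)[v,w,w]|\le C|v|_z|w|_z^2$. Along the segment $z+\tau v$, the function $a(\tau)=|v|_{z+\tau v}$ therefore satisfies
$$|a'|\le Ca^2,\qquad \Big|\tfrac{d}{d\tau}\log|w|^2_{z+\tau v}\Big|\le Ca.$$
Integrating, we find a constant $c_0\in(0,1]$ such that
$$\tfrac12G_z\preceq G_{z'}\preceq2G_z\qquad\text{for all }z'\in\mathcal E(z,c_0). \tag{4}$$

Let $H=\chi(F_\epsilon-F_{2\epsilon})$. We claim that
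$$|\partial_v^jH(z)|\le C\epsilon\,|v|_z^j\qquad(0\le j\le d+1). \tag{5}$$
For $F_\epsilon-F_{2\epsilon}$, the case $j=0$ is (1), and the cases $j\ge2$ are (2). The case $j=1$ follows from these by Taylor's formula on $\mathcal E(z,c_0)$. Multiplication by $\chi$ preserves the bounds because $G_z\succeq I$.

**The bumps.** Choose a maximal family of points $z_i\in B'$ whose ellipsoids $\mathcal E(z_i,c_0/10)$ are disjoint. The family is finite. By (4) and maximality, the ellipsoids $\mathcal E(z_i,c_0/2)$ cover $B'$. By (4) and a comparison of volumes, each point lies in at most $C$ of the ellipsoids $\mathcal E_i=\mathcal E(z_i,c_0)\subseteq2B'$.

Let $\theta_i$ be an affine copy of a fixed cutoff function, supported in $\mathcal E_i$ and equal to $1$ on $\mathcal E(z_i,c_0/2)$. The functions
$$H_i=H\,\theta_i\prod_{l<i}(1-\theta_l)$$
sum to $H$, and each of them satisfies (5). Map $\mathcal E_i$ affinely onto $B'$ and apply Lemma 2.2 with $A=1$. This gives
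$$\|H_i\otimes\psi\|_V\le C\epsilon. \tag{6}$$

**Two estimates.** For $A=1,\frac12,\frac14,\dots$, let $I_A$ be the set of $i$ for which the largest eigenvalue of $G_{z_i}$ lies in $[A^{-2},4A^{-2})$. These are the ellipsoids of thickness about $A$. Put
$$H^A=\sum_{i\in I_A}H_i,\qquad \Omega_A=\bigcup_{i\in I_A}\mathcal E_i.$$
On $\Omega_A$ we have $\operatorname{tr}G_z\ge A^{-2}/2$. So (3) gives $\operatorname{vol}\Omega_A\le CA^2/\epsilon$.

Each $\mathcal E_i$ satisfies $\int_{\mathcal E_i}\sqrt{\det G_z}\,dz\ge c$. Bounded overlap, Cauchy–Schwarz and (3) now give
$$|I_A|\le C\int_{\Omega_A}\sqrt{\det G_z}\,dz\le C\,(A^2/\epsilon)^{1/2}\,\epsilon^{-(d-1)/2}.$$
Together with (6), this is our first estimate:
$$\|H^A\otimes\psi\|_V\le CA\,\epsilon^{1-d/2}. \tag{7}$$

The function $H^A(z)\psi(t/A)$ has the same variation as $H^A\otimes\psi$. Its derivatives of order $j\le d+1$ are at most $C\epsilon A^{-j}$, and its support has volume at most $CA^3/\epsilon$. Lemma 2.2 gives our second estimate:
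$$\|H^A\otimes\psi\|_V\le C\epsilon^{1/2}A^{1-d/2}. \tag{8}$$

At $A=\epsilon^{1-1/d}$, both bounds are $C\epsilon^{1-\kappa}$. Use (7) below this value and (8) above it. Since $d\ge3$, both sums are geometric, and the theorem follows. ∎

*Proof of Theorem 3.1.* By John's theorem, some affine map $T$ satisfies $B\subseteq TK\subseteq dB$. Since $T^{-1}B\subseteq K\subseteq B$, the map $T$ does not decrease distances. It therefore suffices to treat bodies with $B\subseteq K\subseteq dB$.

For a unit vector $e$, write $x=z+te$ with $z\perp e$, and let
$$F^e(z)=-\max\{t:z+te\in K\}.$$
On $|z|<1$ this function is convex with values in $[-d,0]$, so it is $2d$-Lipschitz on $|z|\le1/2$. For $|z|\le1/2$ and $t>0$ we have $f_K(x)\,(t+F^e(z))\ge\rho_K(x)$.

Choose smooth functions as follows.

- $\chi\ge0$ is supported in $|z|\le1/2$ and equals $1$ on $|z|\le1/4$.
- $\psi\ge0$ is supported in $(0,3d)$ and equals $1$ on $[1/2,2d]$.
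- $g_0$ is a nondecreasing function of $|x|$. It equals $-1$ for $|x|\le3/4$, $0$ for $1\le|x|\le d$, and $1$ for $|x|\ge2d$.

Let $e$ run over a fixed finite $\frac1{8d}$-net of the sphere. The sets $\{|z|\le1/4,\ 1/2\le t\le 2d\}$ then cover the shell $3/4\le|x|\le2d$. Define
$$g(x)=g_0(x)+\sum_e\chi(z)\psi(t)\,\big(t+F^e(z)\big).$$
Every term is zero or has the sign of $f_K$. Hence $f_Kg\ge\min\{1,\rho_K\}$ everywhere.

The functions $g_0-1$ and $t\chi(z)\psi(t)$ have bounded variation by Lemma 2.2. Apply Theorem 3.2 to each $F^e$ after a fixed rescaling, and telescope over $\epsilon=2^{-j}$.

If $d=3$, then $1-\kappa=1/6$ and the series of norms converges. So $\|g\|_V\le C$, which proves (b).

If $d\ge4$, then $\kappa>1$. Stop the series when $\epsilon$ is a sufficiently small constant multiple of $\delta$. We obtain $\tilde g$ with $|\tilde g-g|\le\delta/2$ and $\|\tilde g\|_V< C\delta^{1-\kappa}$. The mean vote $\tilde g/(C\delta^{1-\kappa})$ has advantage at least $c\delta^\kappa$, which proves (a). ∎

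## 4. Convex Bodies with Many Edges

We now show that the exponent $\kappa$ cannot be improved.

**Theorem 4.1.** *Let $d\ge4$ and let $J\ge2$ be an integer. For every $\delta$ there is a polytope $K\subseteq B$ with $\gamma(K,\delta)\le C_J\,\delta^{\kappa-2d/J}$. Together with Theorem 3.1, this gives*
$$\gamma_d(\delta)=\delta^{\kappa+o(1)}\qquad(\delta\to0).$$

Informally, we place about $\delta^{-\kappa}$ thin plates along a paraboloid, each carrying a copy of a fixed convex corner. Their thickness along the surface is $\delta^{1-1/d}$, the value at which (7) and (8) meet. A hyperplane helps on a plate only if it nearly contains that plate. Convexity leads us to line the plates up along curved edges. We make these edges rough and shift them at random, so that no hyperplane nearly contains many plates.

In this section constants may also depend on $J$. For a large integer $L$, set
$$k=d-2,\qquad m=3dJ,\qquad r=L^{-J},\qquad\lambda=r^{2/k},\qquad\delta_0=\lambda^2r^2=\lambda^d .$$
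Note that $r^6\le\delta_0\le r^2$.

**A rough edge.** The next lemma is proved in Appendix B.

**Lemma 4.2.** *There is a $1$-Lipschitz $\zeta:\mathbb R\to\mathbb R$ with $\zeta(0)=0$ and the following property. For every affine function $\ell$, the set $\{y\in[0,1):|\zeta(y)-\ell(y)|\le r\}$ meets at most $CL$ of the intervals $[ir,(i+1)r)$.*

Define $q(Y)=\frac1{4m}\sum_{l=1}^k\int_0^{Y_l}\zeta$ on $\mathbb R^k$. Its gradient is $\frac1{4m}$-Lipschitz.

**The model corner.** Use coordinates $(\eta,\sigma,\tau)\in\mathbb R^k\times\mathbb R\times\mathbb R$, and let
$$M=\{\tau\ge\Pi(\sigma)\},\qquad \Pi(\sigma)=\max_{j\in\{1,3,\dots,2m-1\}}\big(2j\sigma-j^2+\tfrac12\big)\le4m|\sigma|.$$
Consider the points $x_j=(0,j,j^2)$ for $0\le j\le2m$. There, $\tau-\Pi(\sigma)$ equals $\frac12$ for even $j$ and $-\frac12$ for odd $j$. So the ball of radius $\frac1{20m}$ about $x_j$ lies inside $M$ for even $j$ and outside $M$ for odd $j$. All these balls lie in $RB$, where $R=10m^2$.

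Let $\varphi$ be a smooth radial probability density supported in $\frac1{40m}B$, and define the signed measure
$$d\nu_0(x)=\sum_{j=0}^{2m}(-1)^{j+1}\binom{2m}{j}\varphi(x-x_j)\,dx .$$
It is negative inside $M$ and positive outside, and its total mass is zero.

Let $h=\pm\operatorname{sgn}(e_0+v\cdot\eta+\alpha\sigma+\beta\tau)$, with $|(v,\alpha,\beta)|=1$. Then
$$\Big|\int h\,d\nu_0\Big|\le C(|\alpha|+|\beta|)^m,\qquad\text{and}\qquad\int h\,d\nu_0=0\ \text{ if }|e_0|>R. \tag{9}$$
For the first claim, the integral equals $\pm\sum_j(-1)^j\binom{2m}j\Phi(e_0+\alpha j+\beta j^2)$, where $\Phi$ is a fixed smooth function with bounded derivatives. Its Taylor polynomial of degree $m-1$ at $e_0$ has degree less than $2m$ in $j$. The alternating sum annihilates it and leaves only the Taylor remainder. For the second claim, $h$ is constant on $RB$.

**Placing the plates.** Let $Q$ be a large integer constant. A *cell* is a point $a\in Q\lambda\mathbb Z^{d-1}\cap[0,1)^{d-1}$. A *position* is a point $p\in Qr\mathbb Z^k\cap[0,1)^k$. Each cell has a shift $\omega_a\in[0,1]$, chosen later. Writing $Z=(Y,S)\in\mathbb R^k\times\mathbb R$, define the affine maps
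$$\mathcal C_a(Z,T)=\big(a+\lambda Z,\ \ |a|^2+2\lambda a\cdot Z+\lambda^2T\big),$$
$$\mathcal P_{a,p}(\eta,\sigma,\tau)=\big(p+r\eta,\ \ \omega_a+q(p)+r\nabla q(p)\cdot\eta+r^2\sigma,\ \ |p|^2+2rp\cdot\eta+r^2\tau\big).$$
Let $\mathcal T_{a,p}=\mathcal C_a\circ\mathcal P_{a,p}$. The *plate* $(a,p)$ is the set $\mathcal T_{a,p}(RB)$. The number of plates is
$$N\asymp\lambda^{-(d-1)}r^{-k}=\lambda^{-1}\delta_0^{-k/2}=\delta_0^{-\kappa}.$$

All plates lie in a cube of constant size. Let $K$ be the intersection of this cube with all the polyhedra $\mathcal T_{a,p}(M)$. Let $\nu$ be the sum of the push-forwards of $\nu_0$ under the maps $\mathcal T_{a,p}$.

**Lemma 4.3.** *If $Q$ is large enough, then for every choice of shifts, $\nu$ has the sign of $f_K$, and $\rho_K\ge c\delta_0$ on the support of $\nu$.*

*Proof.* We first show that the plate $(a,p)$ lies in $\mathcal T_{a',p'}(M)$ whenever $(a',p')\ne(a,p)$. Take a point of the plate and write it as
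$$\mathcal C_a(Y,S,T)=\mathcal C_{a'}(Y',S',T')=\mathcal T_{a',p'}(\eta',\sigma',\tau').$$
It suffices to prove $\tau'\ge4m|\sigma'|$. Inverting $\mathcal P_{a',p'}$ gives
$$r^2\tau'=T'-2p'\cdot Y'+|p'|^2,\qquad r^2\sigma'=S'-\omega_{a'}-q(p')-\nabla q(p')\cdot(Y'-p').$$
The constants in the next two paragraphs do not depend on $Q$.

Suppose $a'=a$. On the plate we have $T=|Y|^2+O(r^2)$ and $S=\omega_a+q(Y)+O(r^2)$. Hence
$$r^2\tau'\ge|Y-p'|^2-Cr^2,\qquad 4mr^2|\sigma'|\le\tfrac12|Y-p'|^2+Cr^2.$$
Since $|Y-p'|\ge(Q-R)r$, the claim holds for large $Q$.

Suppose $a'\ne a$. If $(z,t)=\mathcal C_a(Z,T)$, then $t-|z|^2=\lambda^2(T-|Z|^2)$. So $T'-|Z'|^2=T-|Z|^2=O(1)$, and therefore
$$r^2(\tau'-4m|\sigma'|)\ge|Z'|^2-C(1+|Z'|).$$
Since $|Z'|\ge Q-C$, the claim again holds for large $Q$.

Thus $K$ coincides with $\mathcal T_{a,p}(M)$ inside the plate $(a,p)$. The lemma follows because $\mathcal T_{a,p}^{-1}$ has Lipschitz constant at most $C\lambda^{-2}r^{-2}=C/\delta_0$. ∎

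**Lemma 4.4.** *For large $L$, the shifts can be chosen so that $|\int h\,d\nu|\le CL^{4d}$ for every linear classifier $h$.*

*Proof.* Constant classifiers integrate to zero. So let $h=\pm\operatorname{sgn}\ell$, where $\ell(z,t)=w\cdot z+w_0t-b$ is nonconstant, and put $P(z)=\ell(z,|z|^2)$. In the coordinates of a cell,
$$\ell\circ\mathcal C_a=e_0+v\cdot Y+\alpha S+\beta T,\qquad e_0=P(a),\quad(v,\alpha)=\lambda\nabla P(a),\quad\beta=\lambda^2w_0 .$$
In the coordinates of a plate, $\ell\circ\mathcal T_{a,p}=E+rW\cdot\eta+r^2\alpha\sigma+r^2\beta\tau$, where
$$E=e_0+v\cdot p+\alpha(\omega_a+q(p))+\beta|p|^2,\qquad W=v+\alpha\nabla q(p)+2\beta p .$$
Let $D=|\alpha|+|\beta|$. Call the plate *$L$-active* for $\ell$ if
$$|W|\le LrD\quad\text{and}\quad|E|\le Lr^2D,$$
and define *$2L$-active* in the same way. Since $Lr\le1$, a cell containing a $2L$-active plate satisfies
$$|e_0|+|v|\le CD. \tag{10}$$
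In particular $D>0$ in such a cell.

**Inactive plates.** Consider a plate that is not $L$-active, and let $\mathcal N=|(rW,r^2\alpha,r^2\beta)|$. By (9), it contributes zero to $\int h\,d\nu$ unless $|E|\le R\mathcal N$. In that case
$$R\mathcal N\ge\max\{r|W|,|E|\}>Lr^2D,$$
so (9) bounds its contribution by $CL^{-m}\le C\delta_0^{d/2}$. Since $\kappa\le d/2$, all such plates together contribute $O(1)$.

Every other plate contributes $O(1)$. It remains to bound the number of active plates. We first do so for a fixed $\ell$, with independent uniform shifts.

**Active plates in one cell.** In a cell with $D>0$, call $p$ a *candidate* if $|W|\le2LrD$. This condition does not involve the shift. Each coordinate of a candidate satisfies
$$\Big|v_l+\frac{\alpha}{4m}\zeta(p_l)+2\beta p_l\Big|\le2LrD.$$
If $|\beta|\ge|\alpha|$, the expression inside the absolute value is monotone in $p_l$, with slope at least $D/2$ in magnitude. This leaves $O(L)$ values of $p_l$.

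If $|\alpha|>|\beta|$, then $\zeta(p_l)$ lies within $16mLr$ of an affine function of $p_l$. Apply Lemma 4.2 to $O(L)$ vertical translates of that function. This leaves $O(L^2)$ values of $p_l$.

In both cases the cell has at most $CL^{2k}$ candidates.

**Cells with an active plate.** Only cells satisfying (10) matter, and they are of two kinds.

If $|\alpha|\le|\beta|$, then $w_0\neq0$, and (10) gives $|w+2w_0a|\le C\lambda|w_0|$. There are $O(1)$ such cells.

If $|\alpha|>|\beta|$, then (10) gives $|P(a)|\le C\lambda|\partial_{d-1}P(a)|$, and the right side is nonzero. Fix the first $k$ coordinates of $a$. As a function of the last coordinate $s$, the polynomial $P$ has degree one or two, and $P'/P=\sum_i(s-s_i)^{-1}$ over its complex roots $s_i$. So $s$ lies within $O(\lambda)$ of a root. Hence there are $O(\lambda^{-k})$ cells of the second kind, and this set of cells does not depend on the shifts.

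In a cell of the second kind, $E$ is affine in $\omega_a$ with slope $\alpha$, and $D\le2|\alpha|$. So each candidate is $2L$-active with probability at most $8Lr^2$. The number of these cells that contain a $2L$-active plate is therefore a sum of independent indicators, with mean at most
$$C\lambda^{-k}\cdot L^{2k}\cdot Lr^2=CL^{2k+1}.$$
By the Chernoff bound, this number is $O(L^{2k+1})$ except with probability $2^{-L}$. Outside that event, $\ell$ has at most $CL^{4k+1}$ plates that are $2L$-active.

**All hyperplanes at once.** Normalize $(w,w_0,b)$ to unit length, and fix a $\delta_0^2$-net of such vectors that represents only nonconstant functions. Its size is $L^{O(1)}$. For large $L$, some choice of shifts therefore satisfies the last bound at every point of the net.

Now suppose a plate is $L$-active for an arbitrary normalized $\ell$. By (10), all coefficients of $\ell\circ\mathcal C_a$ are $O(D)$. Those of $\mathcal C_a^{-1}$ are $O(\lambda^{-2})$. It follows that $D\ge c\lambda^2$, that is, $r^2D\ge c\delta_0$. Moving $\ell$ to the nearest net point changes $E$, $W$ and $D$ by $O(\delta_0^2)$, so the plate is $2L$-active for that net point.

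Thus every $\ell$ has at most $CL^{4k+1}\le CL^{4d}$ plates that are $L$-active. ∎

*Proof of Theorem 4.1.* Let $g$ be a mean vote with advantage $\gamma$ on $K$ at the margin $c\delta_0$ of Lemma 4.3. The measure $\nu_0$ has total variation $4^m$. Lemmas 4.3 and 4.4 give
$$\gamma\,4^mN\le\int g\,d\nu=\mathbb E\int h\,d\nu\le CL^{4d}\le C\delta_0^{-2d/J}.$$
So $\gamma\le C\delta_0^{\kappa-2d/J}$.

Shrink $K$ by a constant factor so that it lies in $B$. The margin becomes $c_1\delta_0$. Given a small $\delta$, take the largest $L$ with $c_1\delta_0\ge\delta$. Then $\delta_0\le C\delta$ and $\gamma(K,\delta)\le\gamma(K,c_1\delta_0)$. Values of $\delta$ bounded away from zero are covered by enlarging $C_J$. ∎

**Corollary 4.5.** *Let $d\ge4$. The least variation that suffices to approximate every convex $1$-Lipschitz function $B'\to[-1,1]$ uniformly within $\delta$ is $\delta^{1-\kappa+o(1)}$.*

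*Proof.* For the upper bound, extend the function to a convex Lipschitz function on $2B'$ and rescale. Telescope Theorem 3.2 with $\chi=1$ on the original domain, and restrict to a hyperplane on which $\psi=1$.

For the lower bound, the polytope $K$ is the part of its cube lying above the graph of a convex $O(1)$-Lipschitz function $F$. On the support of $\nu$, the function $t-F(z)$ has the sign of $\nu$ and absolute value at least $c\delta_0$. Suppose $|\tilde F-F|\le c\delta_0/2$ there. Then
$$\int(t-\tilde F(z))\,d\nu\ge c'\delta_0N.$$
On the cube, $t$ agrees with a function of variation $O(1)$. Lemma 4.4 now gives $\|\tilde F\|_V+C\ge c\,\delta_0^{1-\kappa-2d/J}$. Rescale as above, and note that $J$ is arbitrary. ∎

### 4.1 Data Complexity vs. Number of Votes

Sieradzki et al. define the *data complexity* of a CFNN as the number of neurons between the data input and the output. Their universality theorem in higher dimensions uses cone networks with $O(d)$ such neurons in place of linear classifiers. One might hope that these extra neurons lower the exponent.

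We say that a random classifier has data complexity $s$ if each of its realizations is a feedforward network of $s$ linear, ReLU or sign neurons. The distribution of the weights is arbitrary.

**Corollary 4.6.** *Let $d\ge4$ and $s=o(\log(1/\delta))$. For each $\delta$ there is a polytope in $B$ on which every CFNN of data complexity $s$ has advantage at most $\delta^{\kappa-o(1)}$ at margin $\delta$. Its majority therefore needs $\delta^{-(d-2+2/d)+o(1)}$ votes.*

The proof, in Appendix C, is a reduction to Theorem 4.1.

**Computational Complexity.** Sieradzki et al. measure computation by the number of neurons times the number of votes. Dudley's polytope is a deterministic two-layer network with $O(\delta^{-(d-1)/2})$ neurons, and $(d-1)/2<d-2+2/d$. So, in fixed dimension and on the hardest convex bodies, CFNNs of small data complexity need polynomially more computation than deterministic networks. This is compatible with their conjecture, which counts only neurons.

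## 5. Conclusion

The ball is a hardest convex body for a coin-flipping neuron in dimensions two and three. From dimension four on, bodies with many small curved edges are polynomially harder, and the number of votes they need has exponent $d-2+2/d$.

Our constants depend on $d$, and for $d\ge4$ the two bounds differ by a factor $\delta^{o(1)}$. We do not know whether that factor can be removed. For $d\ge4$ our distribution also depends on $\delta$. It remains open what exponent a single distribution can achieve at all margins simultaneously.

## A. Proof of Lemma 2.2

Fourier inversion in polar coordinates gives
$$g(x)=\int_{S^{d-1}}u_\theta(\theta\cdot x)\,d\theta,\qquad u_\theta(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}|s|^{d-1}\hat g(s\theta)e^{ist}\,ds .$$
Each $u_\theta$ is real and smooth, and it tends to zero at $\pm\infty$. Up to a constant factor, the Fourier transform of $u_\theta'$ is the $C^1$ function $m_\theta(s)=s|s|^{d-1}\hat g(s\theta)$. Cauchy–Schwarz and Plancherel give
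$$\|u_\theta'\|_{L^1}\le C\big\|(1+t^2)^{1/2}u_\theta'\big\|_{L^2}\le C\big(\|m_\theta\|_{L^2}+\|m_\theta'\|_{L^2}\big).$$

Since $u_\theta(t)=\frac12\int\operatorname{sgn}(t-b)\,u_\theta'(b)\,db$, we have $\|g\|_V\le\frac12\int\|u_\theta'\|_{L^1}\,d\theta$. Apply Cauchy–Schwarz in $\theta$ and return to Cartesian coordinates:
$$\|g\|_V^2\le C\int(1+|\xi|)^{d+1}\big(|\hat g(\xi)|^2+|\nabla\hat g(\xi)|^2\big)\,d\xi .$$
Finally, let $f$ be $g$ or one of the functions $x_ig$. Then
$$\int(1+|\xi|)^{d+1}|\hat f|^2\le C\|f\|_{L^2}\|f\|_{H^{d+1}}\le C_R\,vA^{-(d+1)} .\qquad∎$$

## B. Proof of Lemma 4.2

For $0\le j\le J$, let
$$\zeta_j(y)=\sum_{i=1}^j2^{-i}\int_0^y(-1)^{\lfloor L^it\rfloor}\,dt,$$
and put $\zeta=\zeta_J$. Then $\zeta$ is $1$-Lipschitz and $|\zeta-\zeta_j|\le L^{-j-1}$.

Call $[iL^{-j},(i+1)L^{-j})$ an interval of level $j$. On such an interval $\zeta_j$ is affine. Its slope is zero if $j=0$, and an odd multiple of $2^{-j}$ otherwise. So slopes from different levels in $\{0,\dots,J-1\}$ differ by at least $2^{1-J}$. At most one of these levels therefore has a slope at distance less than $2^{-J}$ from the slope of $\ell$. Call that level exceptional.

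Let $I$ be an interval of a non-exceptional level $j<J$. If $y\in I$ and $|\zeta(y)-\ell(y)|\le r$, then $|\zeta_j(y)-\ell(y)|\le2L^{-j-1}$. This confines $y$ to an interval of length $2^{J+2}L^{-j-1}$, which meets at most $2^{J+3}$ intervals of level $j+1$.

An interval of the exceptional level contains $L$ intervals of the next level. Multiplying over the levels, the set in the lemma meets at most $2^{J(J+3)}L$ intervals of level $J$. ∎

## C. Proof of Corollary 4.6

Let $\delta\le 1/4$ and $\varphi_\delta(x)=\delta^{-d}\varphi(x/\delta)$, where $\varphi$ is now a fixed smooth probability density supported in $B$. Affine invariance gives $\|\varphi_\delta\|_V\le C\delta^{-d}$.

**One simplex.** We show by a Whitney decomposition that every $d$-simplex $\Delta\subseteq[-1,1]^d$ satisfies
$$\|\mathbf 1_\Delta*\varphi_\delta\|_V\le C\log^d(1/\delta). \tag{11}$$
Let $b_0,\dots,b_d$ be its barycentric coordinates. Take a smooth $\theta\ge0$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\theta(2^jb)=1$ for all $b>0$. Put $n=\lceil d\log_2(1/\delta)\rceil$ and
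$$u=\sum_{0\le j_0,\dots,j_d\le n}\ \prod_{i=0}^d\theta(2^{j_i}b_i).$$
Then $0\le u\le\mathbf 1_\Delta$, and $u=1$ wherever all $b_i\ge2^{-n}$. So $\|\mathbf 1_\Delta-u\|_{L^1}\le C\delta^d$, and hence $\|(\mathbf 1_\Delta-u)*\varphi_\delta\|_V\le C$.

Since $\max_i b_i\ge1/(d+1)$, a nonzero term of $u$ has $\min_i j_i\le C$. There are thus $O(n^d)$ nonzero terms. Consider one of them, and suppose that $j_0$ is its smallest index. In the affine coordinates $\xi_i=2^{j_i}b_i$, $1\le i\le d$, the term is supported in $[1/2,2]^d$. Its derivatives are bounded, because
$$2^{j_0}b_0=2^{j_0}-\sum_{i\ge1}2^{j_0-j_i}\xi_i.$$
By Lemma 2.2 the term has variation $O(1)$. This proves (11).

**A network.** Let $h$ have data complexity $s$ and advantage $\gamma>0$ on $K\subseteq B$ at margin $\delta$. Redefine $h$ to be $1$ outside $[-1,1]^d$. This does not decrease the advantage.

The activation patterns of a realization split the cube into at most $2^s$ convex pieces. Each piece is defined by at most $s+2d$ linear inequalities, and $h$ is constant on it. Barycentric subdivision splits each full-dimensional piece into at most $(s+2d)^d$ simplices. By (11), every realization therefore satisfies
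$$\|h*\varphi_\delta\|_V< M_s:=C\,2^s(s+2d)^d\log^d(1/\delta).$$

The function $\bar g=\mathbb E[h*\varphi_\delta]$ satisfies $f_K\bar g\ge\gamma$ wherever $\rho_K\ge2\delta$. The functions $h*\varphi_\delta$ are uniformly Lipschitz and equal $1$ outside $[-2,2]^d$. By the law of large numbers on a finite net, an average of finitely many of them is uniformly within $\gamma/2$ of $\bar g$. Dividing this average by $M_s$ gives a mean vote of linear classifiers. Hence
$$\gamma\le2M_s\,\gamma(K,2\delta).$$
For $s=o(\log(1/\delta))$ we have $M_s=\delta^{-o(1)}$, and Theorem 4.1 finishes the proof. ∎

## D. The Polytope Bound and Low Dimensions

Dudley's theorem gives a polytope $P$ with $K\subseteq P\subseteq K+\frac\delta2B$ and $n\le C\delta^{-(d-1)/2}$ facets. Let $h_i$ equal $1$ where the $i$-th facet inequality is violated, and $-1$ elsewhere. The function $-1+\sum_i(1+h_i)$ has variation less than $2n$. It equals $-1$ on $P$ and is at least $1$ off $P$. Thus $\gamma_d(\delta)\ge c\,\delta^{(d-1)/2}$.

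For the converse when $d\le3$, take $K=B$, and let $\mu_R$ be the uniform probability measure on the sphere of radius $R$. Then
$$2\gamma(B,\delta)\le\sup_h\int h\,d(\mu_{1+\delta}-\mu_{1-\delta})\le2\sup_{|b|\le2}\Big|\Phi_d\Big(\frac b{1-\delta}\Big)-\Phi_d\Big(\frac b{1+\delta}\Big)\Big|,$$
where $\Phi_d$ is the distribution function of one coordinate under $\mu_1$. The function $\Phi_2$ is $\frac12$-Hölder, and $\Phi_3$ is Lipschitz. Therefore $\gamma_2(\delta)\asymp\delta^{1/2}$ and $\gamma_3(\delta)\asymp\delta$, which gives the first two rows of Table 1. ∎
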